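# Exact Optimal Transport on Tree-like Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport is often used to match a shape with a deformed copy of itself, but the optimal map is usually not the deformation, even when the deformation is a roto-translation. We classify the compactly supported measures on a manifold for which every Lipschitz-small deformation is an optimal map for a quadratic cost. The criterion involves only distances within the support and does not depend on the Riemannian metric. For supports of Assouad dimension below two, it holds exactly when the support is tree-like; a connected support must then be a quasiconformal tree. The threshold two is sharp. In the plane no dimension assumption is needed, and optimality of a single nontrivial rotation already forces optimality of all small deformations. On these supports, Wasserstein barycenters of deformed copies are obtained by averaging point by point. For line drawings, this proves a benefit of lifting to SE(2): no nontrivial rotation of a planar drawing that encloses a region is optimal, whereas after lifting, all small deformations of open, transversally crossing strokes are optimal.

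## 1 Introduction

### 1.1 Group Actions as Transport Maps

Bon, Pai, Bellaard, Mula and Duits [5] interpolate images by lifting them to the roto-translation group SE(2), transporting there, and projecting back. Their work raises two questions.

First, they ask whether a group translation is the optimal map from a given measure to its translate. They find a two-point measure for which it is not, but leave open which measures behave well. Second, they observe numerically that line drawings suffer less mass splitting after lifting, without a theorem that accounts for this.

Both lead to one problem:

> *For which measures $\mu$ is every small deformation $F$ an optimal transport map from $\mu$ to $F_\#\mu$?*

These are the templates for which optimal transport finds the true point correspondence. We call their supports *exact*.

### 1.2 Optimal Transport of Deformed Measures

On the real line every increasing map is optimal. In higher dimensions, optimal maps from a density are generated by gradients [15], which rules out most deformations. Exact recovery results therefore restrict the deformations. Examples are shifts and scalings in linearized transport [1, 13], admissible families of gradient maps in template estimation [4], and horizontal right translations of the Heisenberg group [2], [8, Proposition 3.7].

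We allow all small deformations and classify the measures instead. The closest earlier result is due to Lott [10, Proposition 3.14], building on Gigli [9]. For a density on a smooth closed submanifold, he shows that a velocity field starts a Wasserstein geodesic exactly when its tangential part is a subgradient of a semiconvex function. This suggests that smooth arcs are exact and smooth loops are not. To our knowledge, no classification was known for general supports.

Our proofs use Young's integration inequality [17], the shortening idea of Dehn's algorithm, and Ciesielski's description of Hölder functions [7]. Wenger and Young [16] and Züst [18] relate vanishing areas to factorization of maps through trees. Their maps have quasiconvex domains, whereas our sets need not contain any curve. The cuts in Section 4 are inspired by Manning's bottleneck criterion [12] and by the subdivisions of trees of Bonk and Meyer [6].

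### 1.3 Contributions

1. **Classification in every dimension.** Theorem 3.1 characterizes all compact exact sets by a metric condition on their finite chains.
2. **Tree structure.** Below Assouad dimension two, the exact sets are the tree-like sets (Theorem 4.1). This equivalence fails at dimension two and at every larger dimension.
3. **Rigidity in the plane.** A compactly supported planar measure admits a nontrivial optimal rotation if and only if its support is tree-like. All its small deformations are then optimal (Theorem 4.8).
4. **Barycenters and lifting.** Barycenters on exact supports are pointwise means (Theorem 5.1). For lifted line drawings, we decide when all small translations of SE(2) are optimal (Corollary 5.2).

### 1.4 Structure of the Article

Section 2 fixes notation and collects elementary tools. Section 3 proves the classification, and Section 4 constructs the trees. Section 5 treats barycenters and SE(2).

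## 2 Background: Costs, Chains and Trees

### 2.1 Costs of Quadratic Type

Let $M$ be a connected smooth manifold without boundary, properly embedded in $\mathbb R^N$. Distances $|x-y|$, open balls, diameters and Lipschitz constants refer to $\mathbb R^N$.

A continuous cost $c:M\times M\to[0,\infty)$ is of *quadratic type* if it vanishes on the diagonal, is smooth near it, and for each compact $\Omega\subset M$ satisfies
$$c(z,y)\ge\kappa_\Omega\min(1,|z-y|^2)\qquad(z\in M,\ y\in\Omega)$$
with $\kappa_\Omega>0$. Every squared Riemannian distance $d^2$ is of quadratic type. So is the half-angle approximation $\rho_b^2$ on SE(2) used in [5]. We write $\mathcal T_c(\nu,\mu)$ for the optimal transport cost.

Extend $c$ to a tubular neighborhood by $c(Px,Py)+|(x-Px)-(y-Py)|^2$, where $P$ is the nearest-point projection. For nearby $y,y'\in M$, the vector
$$\xi(y,y'):=-\nabla_1c(y,y')=\mathsf B(y,y')(y'-y)\tag{2.1}$$
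is tangent to $M$ at $y$. Here $\mathsf B$ is a smooth matrix function, and $\mathsf B(y,y)$ is the positive definite Hessian of $c(\cdot,y)$ at $y$.

**Lemma 2.1.** *For compact $\Omega\subset M$ there are $\varepsilon_0,\kappa>0$ such that, for $y,z\in\Omega$ and $y'\in M$ with $|y-y'|\le\varepsilon_0$,*
$$\kappa|z-y|^2\le c(z,y')-c(y,y')+\xi(y,y')\cdot(z-y)\le\kappa^{-1}|z-y|^2 .$$

*Proof.* For $|z-y|$ below a small fixed $r_0$, this is Taylor's formula. For $|z-y|\ge r_0$, the middle expression tends uniformly to $c(z,y)$ as $y'\to y$. ∎

### 2.2 Exact Supports

Let $K\subset M$ be compact. An *$\varepsilon$-deformation* of $K$ is a map $F:K\to M$ with
$$\|F-\mathrm{id}\|_\infty+\operatorname{Lip}(F-\mathrm{id})\le\varepsilon .$$
Let $\mu$ be a probability measure with support $K$. We call $F$ *optimal* if $(\mathrm{id},F)_\#\mu$ is an optimal plan. By [15, Theorem 5.10] and continuity, this is equivalent to cyclical monotonicity:
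$$\sum_{k<m}\big[c(x_{k+1},Fx_k)-c(x_k,Fx_k)\big]\ge0\quad\text{for all }x_0,\dots,x_m=x_0\text{ in }K.\tag{2.2}$$
In particular it depends only on $K$. The set $K$ is **exact** if, for some $\varepsilon>0$, all its $\varepsilon$-deformations are optimal.

### 2.3 Chains

A *chain* is a finite sequence $\gamma=(x_0,\dots,x_m)$ in $K$. Its *steps* are the pairs of consecutive vertices, and steps of length zero are deleted. Its *mesh* is the largest step length. A *subchain* is a run of consecutive vertices, and a *cycle* is a chain with $x_m=x_0$. The *energy* and *$p$-variation* are
$$E(\gamma)=\sum_k|x_{k+1}-x_k|^2,\qquad\|\gamma\|_p=\max_{k_0<\dots<k_J}\Big(\sum_j|x_{k_j}-x_{k_{j-1}}|^p\Big)^{1/p}.$$

A chain is **taut** if each of its subchains, with endpoints $a,b$, has energy at most $2|a-b|^2$. The vertices of a taut chain are distinct.

A chain of least energy among those with given endpoints in a given finite set is taut, because any subchain may be replaced by one step. To *tighten* a chain is to replace it by a least-energy chain with the same endpoints that uses only its vertices.

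For maps $f,g:K\to\mathbb R^N$, put
$$\mathcal D(\gamma)=\sum_{k<m}\big(f(x_k)-f(x_0)\big)\cdot\big(g(x_{k+1})-g(x_k)\big).$$
Replacing a subchain $\gamma'$ by one step subtracts $\mathcal D(\gamma')$ from $\mathcal D(\gamma)$.

**Lemma 2.2** (Young [17]). *If $f,g$ are 1-Lipschitz and $1\le p<2$, then $|\mathcal D(\gamma)|\le C_p\|\gamma\|_p^2$.*

*Proof.* If $m\ge2$, some interior vertex satisfies
$$|x_k-x_{k-1}|\,|x_{k+1}-x_k|\le(m-1)^{-2/p}\|\gamma\|_p^2 .$$
Deleting it changes $\mathcal D$ by at most this amount and does not increase the $p$-variation. Repeat, and use $\sum_j j^{-2/p}<\infty$. ∎

**Lemma 2.3.** *Let $v:K\to\mathbb R^N$ be Lipschitz, with $|\sum_k v(x_k)\cdot(x_{k+1}-x_k)|\le AE(\gamma)$ for all cycles $\gamma$. Then there is $\varphi:K\to\mathbb R$ with*
$$|\varphi(z)-\varphi(y)-v(y)\cdot(z-y)|\le(A+\operatorname{Lip}v)|z-y|^2 .$$

*Proof.* As in Rockafellar's construction, let $\varphi(y)$ be the infimum of $\sum_k v(x_k)\cdot(x_{k+1}-x_k)+AE(\gamma)$ over chains from a base point to $y$. Closing these chains into cycles shows that it is finite. Appending one step gives
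$$\varphi(z)-\varphi(y)\le v(y)\cdot(z-y)+A|z-y|^2 .$$
Exchange $y$ and $z$ for the lower bound. ∎

### 2.4 Trees and Dimension

The set $K$ is **tree-like** if there is $\tau\ge1$ with the following property. Every finite subset of $K$ is contained in the vertex set $V\subset K$ of a finite combinatorial tree in which the path between any $a,b\in V$ has diameter at most $\tau|a-b|$.

A compact connected $K\subset\mathbb R^N$ is a *quasiconformal tree* [6] if it contains no simple closed curve and any $a,b\in K$ lie in a subcontinuum of diameter at most $\tau|a-b|$. Such a set is tree-like: add to a finite subset the branch points of the subtree it spans. Smooth embedded arcs and the von Koch arc are examples.

The Assouad dimension satisfies $\dim_AK<2$ if there are $\alpha<2$ and $D$ such that, for $0<\delta\le r$,
$$\text{each }\delta\text{-separated subset of }K\text{ of diameter}\le r\text{ has at most }D(r/\delta)^\alpha\text{ points.}\tag{2.3}$$

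## 3 Classification of Exact Supports

**Theorem 3.1.** *Let $K\subset M$ be compact and let $c$ be of quadratic type. The following are equivalent.*

*(i) $K$ is exact.*

*(ii) There is $A\ge1$ such that, for every cycle $\gamma$ in $K$ and every map $v$ from its vertices to $\mathbb R^N$,*
$$\Big|\sum_kv(x_k)\cdot(x_{k+1}-x_k)\Big|\le A\operatorname{Lip}(v)\,E(\gamma).\tag{3.1}$$

*(iii) There are $p\in[1,2)$ and $C$ such that every taut chain in $K$ from $a$ to $b$ satisfies $\|\gamma\|_p\le C|a-b|$.*

*These conditions imply, for all cycles and all Lipschitz $f,g:K\to\mathbb R^N$, that*
$$|\mathcal D(\gamma)|\le A'\operatorname{Lip}(f)\operatorname{Lip}(g)\,E(\gamma).\tag{3.2}$$
*In particular, exactness is independent of $c$ and is preserved by bi-Lipschitz maps.*

### 3.1 Reduction to Cycles

*Proof of (i)⇔(ii).* For a small deformation $F$, put $\xi_F(x)=\xi(x,Fx)$. Summing Lemma 2.1 along a cycle shows that the left side of (2.2) lies between
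$$\kappa E(\gamma)-I\quad\text{and}\quad\kappa^{-1}E(\gamma)-I,\qquad I=\sum_k\xi_F(x_k)\cdot(x_{k+1}-x_k).\tag{3.3}$$
By (2.1), an $\varepsilon$-deformation has $\|\xi_F\|_\infty+\operatorname{Lip}\xi_F\le C\varepsilon$. So (ii) implies (i).

Conversely, assume (i), and let $\operatorname{Lip}v=1$. Extend $v$ to $K$ by Kirszbraun's theorem, and subtract a constant so that $|v|\le\operatorname{diam}K$. The normal part satisfies $|v^\perp(x)\cdot(y-x)|\le C|x-y|^2$, so only the tangential part $v^\top$ matters.

By (2.1) and the inverse function theorem, there is $t>0$, independent of $v$, such that $\pm tv^\top=\xi_{F_\pm}$ for $\varepsilon$-deformations $F_\pm$. Their optimality and (3.3) give (3.1). ∎

### 3.2 Sufficiency by Shortening

*Proof that (iii) implies (3.2), and hence (ii).* Let $f,g$ be 1-Lipschitz. By Lemma 2.2,
$$|\mathcal D(\gamma)|\le C|a-b|^2\quad\text{for taut chains from }a\text{ to }b.\tag{3.4}$$

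A cycle of positive energy is not taut. Choose in it a non-taut subchain $\gamma'$ with the fewest steps, running from $a$ to $b$. Then $E(\gamma')>2|a-b|^2$, and $\gamma'$ has at least two steps.

Removing its last step leaves a taut chain from $a$ to a point $b'$ with $|a-b'|\le2\sqrt{E(\gamma')}$. Hence $|\mathcal D(\gamma')|\le(4C+2)E(\gamma')$.

Replacing $\gamma'$ by one step shortens the cycle and lowers its energy by at least $E(\gamma')/2$. Induction gives (3.2) with $A'=8C+4$. ∎

### 3.3 Necessity by Test Fields

**Lemma 3.2.** *Let $\gamma$ have mesh at most $\delta$. Let $i<j$ with $L=|x_j-x_i|>0$. There are vectors $v_0,\dots,v_m$, vanishing unless $i<k<j$, such that $|v_k|\le L/2$,*
$$|v_k-v_l|\le\operatorname{diam}\{x_k,\dots,x_l\}\quad(k\le l),\qquad\sum_kv_k\cdot(x_{k+1}-x_k)\ge\tfrac14L^2-L\delta .$$

*Proof.* Put $e=(x_j-x_i)/L$ and $u_k=e\cdot(x_k-x_i)$. Let $U_k=0$ for $k\le i$, and $U_k=\min(L,\max_{i\le l\le k}u_l)$ otherwise. Set $v_k=\Psi(U_k)e$, where $\Psi(s)=\min(s,L-s)$. Only the last inequality needs proof.

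If $U_{k-1}<s<U_k$, then $u_{k-1}<s<u_k$, so $|u_k-s|\le\delta$. Summation by parts turns the sum into
$$-\sum_k\int_{U_{k-1}}^{U_k}u_k\Psi'(s)\,ds\ \ge\ -\int_0^Ls\Psi'(s)\,ds-L\delta=\tfrac14L^2-L\delta.\qquad∎$$

**Lemma 3.3.** *If (ii) holds, every taut chain from $a$ to $b$ has diameter at most $\Lambda|a-b|$, where $\Lambda=12A+6$.*

*Proof.* Pass to a subchain maximizing the ratio $L$ of diameter to endpoint distance. Rescale that distance to 1. The mesh is at most $\sqrt2$, and closing the subchain gives a cycle of energy at most 3.

Apply Lemma 3.2 to two vertices at distance $L$. By maximality, the field is $L$-Lipschitz. Thus $L^2/4-\sqrt2L\le3AL$. ∎

*Proof of (ii)⇒(iii).* Suppose (iii) fails, and put $p=2-1/n$. By Lemma 3.3, some taut chain has a subsequence $y_0,\dots,y_J$ whose increments $\ell_j=|y_j-y_{j-1}|$ satisfy
$$G:=\sum_j\ell_j^p\big/(\operatorname{diam}\gamma)^p\ge n .$$
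Pass to the subchain between two of the $y_j$ that maximizes this ratio. Relabel, and normalize so that $x_0=0$ and $\operatorname{diam}\gamma=1$.

**Step 1: a parametrization.** Let $d_j(k)$ be the diameter of the set of vertices from $y_{j-1}$ to $y_j$ that have index at most $k$, or zero if there are none. Put
$$t_k=G^{-1}\sum_j\ell_j^{p-1}\min\big(\ell_j,d_j(k)\big).$$
This sequence is nondecreasing from 0 to 1, with increments at most $1/G$.

Consider a subchain of diameter $d$. The pieces from $y_{j-1}$ to $y_j$ that it contains contribute at most $d^p$ to its increment of $t$, by maximality of $G$. At most two other pieces contribute, each at most $d/G$. Hence
$$|t_k-t_l|\le(\Lambda|x_k-x_l|)^p+2\Lambda|x_k-x_l|/G .\tag{3.5}$$

Define $X_n(t)=x_k$ on $(t_{k-1},t_k]$. Let $V:[0,1]\to\mathbb R^N$ be Lipschitz and vanish at 0 and 1. Write $[V]_\beta$ for its $\beta$-Hölder seminorm. Close the chain, apply (3.1) to $v(x_k)=V(t_k)$, and sum by parts. By (3.5),
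$$\Big|\int_0^1X_n\cdot V'\Big|\le3A\Lambda\big([V]_{1/p}+2\operatorname{Lip}(V)/G\big).\tag{3.6}$$

**Step 2: a limit.** Let $\mathbb E_j$ denote averaging over dyadic intervals of length $2^{-j}$. In each such interval on which $X_n$ oscillates by at least $\delta$, take the earlier of two values at distance at least $\delta$. By Lemma 3.3 these points are $\delta/\Lambda$-separated, and they lie in the closed unit ball. Therefore, for $\delta\le1$,
$$\|X_n-\mathbb E_jX_n\|_1\le\delta+2^{-j}(C\Lambda/\delta)^N .$$
So a subsequence converges in $L^1$ and almost everywhere to some $X$. By (3.5) and (3.6),
$$|X(t)-X(s)|\ge\Lambda^{-1}|t-s|^{1/2}\ \text{ a.e.},\qquad\Big|\int_0^1X\cdot V'\Big|\le3A\Lambda[V]_{1/2}.\tag{3.7}$$

**Step 3: a contradiction.** Put $Y_j=\mathbb E_{j+1}X-\mathbb E_jX$ and $V_j(t)=2^{j/2}\int_0^tY_j/|Y_j|$, with $0/0=0$. The function $Y_j$ takes opposite values on the two halves of each dyadic interval of length $2^{-j}$. Thus $V_j$ vanishes at 0 and 1, $|V_j|\le2^{-j/2}$, and $\operatorname{Lip}V_j\le2^{j/2}$.

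The partial sums of $\sum_jV_j$ are therefore uniformly $\frac12$-Hölder. Testing (3.7) with them gives $\sum_j2^{j/2}\|Y_j\|_1<\infty$. It follows that $2^{j/2}\|X-\mathbb E_jX\|_1\to0$.

However, the first inequality in (3.7) gives, on each dyadic interval $I$ of length $2^{-j}$,
$$\int_I|X-\mathbb E_jX|\ge\frac1{2|I|}\int_I\int_I|X(t)-X(s)|\,ds\,dt\ge\frac{|I|^{3/2}}{4\Lambda}.$$
Summing over $I$ yields a contradiction. This completes the proof of Theorem 3.1. ∎

## 4 Tree Structure of Exact Supports

**Theorem 4.1.** *A compact set $K\subset M$ with $\dim_AK<2$ is exact if and only if it is tree-like. If it is also connected, it is exact if and only if it is a quasiconformal tree.*

*Proof that tree-like sets are exact.* Consider a subsequence of a tree path from $a$ to $b$. The starting points of its increments of length at least $\delta$ are $\delta/\tau$-separated. By (2.3) there are at most $C(|a-b|/\delta)^\alpha$ of them. Summing over dyadic $\delta$, the path has $p$-variation at most $C|a-b|$ for any fixed $p\in(\max(1,\alpha),2)$.

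Let $\gamma$ be a cycle, let $f=v$ be 1-Lipschitz on $K$, and let $g=\mathrm{id}$. Choose a tree containing the vertices of $\gamma$, and replace each step by its tree path. By Lemma 2.2 this changes $\mathcal D$ by at most $CE(\gamma)$.

The resulting closed walk has energy at most $CE(\gamma)$. It traverses each edge $ab$ equally often in both directions, and two opposite traversals contribute $(v(a)-v(b))\cdot(b-a)$. This proves (3.1). ∎

For the converse, assume (3.1) and (2.3) throughout Sections 4.1–4.3. We show that chains of small energy cannot run side by side without nearly meeting. This lets us find points that behave like cut points at all scales, and repeated cutting produces the tree. Constants depend only on $A,D,\alpha,N$. Distances between chains are distances between their vertex sets.

### 4.1 Chains of Small Energy

**Lemma 4.2.** *Tightening a chain of diameter at most $r$ and mesh at most $\varepsilon r$, with $\varepsilon\le1$, gives energy at most $2D\varepsilon^{2-\alpha}r^2$.*

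*Proof.* From the current vertex, jump to the last vertex within distance $\varepsilon r$, and repeat. The visited vertices of each parity are $\varepsilon r$-separated. So there are at most $2D\varepsilon^{-\alpha}$ jumps. ∎

**Lemma 4.3.** *There is $\eta_0>0$ with the following property. Let $\gamma$ be taut, let $Q$ be a chain with the same endpoints, and put $E=E(\gamma)+E(Q)$. If a subchain $\gamma'$ of $\gamma$ has diameter at least $L$ and $E\le\eta_0L^2$, then $\operatorname{dist}(\gamma',Q)\le4AE/L$.*

*Proof.* We may assume $L=\operatorname{diam}\gamma'$ and $w=\operatorname{dist}(\gamma',Q)>0$. Apply Lemma 3.2 to two vertices of $\gamma'$ at distance $L$, and extend the field by zero on $Q$. By Lemma 3.3, its Lipschitz constant is at most $\max(\Lambda,L/(2w))$.

The mesh of $\gamma$ is at most $\sqrt E$. If $\eta_0\le1/64$, then (3.1) gives
$$L^2/8\le A\max\big(\Lambda,L/(2w)\big)E .$$
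If also $A\Lambda\eta_0<1/8$, the maximum must be $L/(2w)$, and the claim follows. ∎

**Lemma 4.4.** *There is $\eta\in(0,1/8)$ with the following property. Let $\gamma$ be taut from $a$ to $a'$, with $L=|a-a'|>0$. Let $Q$ be a chain within distance $\eta L$ of both $a$ and $a'$, and suppose $E=E(\gamma)+E(Q)\le\eta^2L^2$. Then some vertex of $\gamma$ at distance at least $L/4$ from $a$ and $a'$ lies within $48AE/L$ of $Q$.*

*Proof.* Put $u(z)=(z-a)\cdot(a'-a)/L$, $s_k=(1-2^{-k})L/4$ and $g_k=4^{-k}\eta L$. Let $(P_k)$ be the statement that $\gamma$ has vertices $y,y'$ within $g_k$ of $Q$, with $u(y)\le s_k$ and $u(y')\ge L-s_k$. By hypothesis $(P_0)$ holds.

Assume $(P_k)$. The points $y,y'$ are joined by a subchain of $\gamma$, and also by a subchain of $Q$ with two extra steps. These two chains have total energy at most $E+2g_k^2$.

Suppose $g_k\ge\sqrt E$, so that $\gamma$ has mesh at most $g_k$. Between $y$ and $y'$, it crosses the slabs $s_k\le u\le s_{k+1}$ and $L-s_{k+1}\le u\le L-s_k$. These have width $2^{-k}L/8$. For small $\eta$, each contains a subchain of diameter at least $2^{-k}L/16$, and Lemma 4.3 applies. Each of these subchains comes within
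$$192A\,2^kg_k^2/L\le192A\eta\,g_k\le g_{k+1}$$
of $Q$. This proves $(P_{k+1})$.

Hence $(P_k)$ holds for some $k$ with $g_k<\sqrt E$. The two chains then have total energy at most $3E$. Apply Lemma 4.3 to a subchain of diameter at least $L/4$ in the slab $L/4\le u\le3L/4$. ∎

### 4.2 Cuts at All Scales

Write $E(\gamma;q,H)$ for the energy of the steps of $\gamma$ with an endpoint in $B(q,H)$.

**Lemma 4.5.** *There are $\sigma\in(0,1/2)$ and $C_1$ such that, for each sufficiently small $\delta>0$, there is $\varepsilon_1>0$ with the following property. Let $q$ be a vertex of a taut chain $\gamma\not\subset B(q,H)$ with $E(\gamma;q,H)\le\delta^2H^2$. Then $\gamma$ has two vertices $b\in B(q,H)$, at least $\sigma H$ apart, each of which satisfies:*

$(*)$ *Every chain of mesh at most $\varepsilon_1H$ that meets both $B(b,\sigma H)$ and the complement of $B(b,H)$ has a vertex $z\notin B(b,\sigma H)$ with $\operatorname{dist}(z,\gamma)\le C_1\delta^2H$.*

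*Proof.* Partition $B(q,3H)$ into $n_1=n_1(\eta,N)$ cells of diameter at most $\eta H/2$. Put $n=n_1^2+2$, $\sigma=\eta/(2n)$ and $C_1=192An$.

Follow $\gamma$ from $q$, in a direction in which it leaves $B(q,H)$, up to its first exit. If $\delta\le1/(2n)$, this part has vertices $b_1,\dots,b_n$ with
$$(i-1)H/n\le|b_i-q|\le(i-\tfrac12)H/n .$$
They are $H/(2n)$-separated. Suppose that $n-1$ of them fail $(*)$.

For each failing $b_i$, take a violating chain. Keep a part of it running from $B(b_i,\sigma H)$ to its first exit from $B(b_i,H)$, and tighten. By Lemma 4.2 the resulting chain $Q_i$ has energy at most $\delta^4H^2$, if $\varepsilon_1$ is small. Its endpoints are at least $H/2$ apart.

Two of these chains, $Q_i$ and $Q_j$, start in the same cell and end in the same cell. By Lemma 4.4 they come within $192A\delta^4H$ of each other. Follow $Q_i$ to that place, step across, and follow $Q_j$ backwards. For small $\delta$, this gives a chain $Q$ of energy at most $\delta^2H^2$ from $B(b_i,\sigma H)$ to $B(b_j,\sigma H)$.

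Apply Lemma 4.4 to $Q$ and the part of $\gamma$ between $b_i$ and $b_j$. Here $L\ge H/(2n)$ and $E\le2\delta^2H^2$. We obtain a vertex of $\gamma$, at distance at least $H/(8n)$ from $b_i$ and $b_j$, that lies within $C_1\delta^2H$ of a vertex $z$ of $Q_i$ or $Q_j$. For small $\delta$, the point $z$ lies outside both $B(b_i,\sigma H)$ and $B(b_j,\sigma H)$. This contradicts the choice of the violating chains. ∎

**Lemma 4.6.** *There are $\varepsilon\in(0,1/2)$ and $C_0$ with the following property. Let $W\subset K$ be finite, let $x,y\in W$ satisfy $|x-y|=\operatorname{diam}W=r>0$, and let $Z\subset\mathbb R^N$ have $m$ points. Then there are a partition $W=S\sqcup S'$ with $x\in S$ and $y\in S'$, a center $q\in W$, and a radius $\rho>0$ such that:*

*(a) $|a-b|\ge\varepsilon(|a-q|+\rho)$ whenever $a,b$ lie in different parts;*

*(b) $|y-q|+\rho\ge r/4$ and $|x-q|+\rho\ge r/4$;*

*(c) $\operatorname{dist}(q,Z)+\rho\ge(m+2)^{-C_0}r$.*

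*Proof.* We choose $\delta$ small, and then $\varepsilon$ small depending on $\delta$. The constants $C_2,C_3,C_4$ below depend on neither. Let $\gamma$ be a least-energy chain in $W$ from $x$ to $y$.

Suppose first that $\gamma$ has a step longer than $r/4$. By Lemma 4.2, no chain in $W$ of mesh at most $2\varepsilon r$ joins $x$ to $y$. Let $S$ be the set reachable from $x$ by such chains, and take $q=x$ and $\rho=r$.

Otherwise $\gamma$ has a vertex $q_0$ at distance at least $3r/8$ from $x$ and $y$.

**Step 1: the center.** Put $H_0=r/(100\Lambda)$ and $H_{k+1}=\sigma H_k/(100\Lambda)$. While $E(\gamma;q_k,H_k)\le\delta^2H_k^2$, Lemma 4.5 provides two vertices satisfying $(*)$ at scale $H_k$. The balls of radius $3H_{k+1}$ around them are disjoint subsets of $B(q_k,3H_k)$. Let $q_{k+1}$ be one whose ball contains at most half of $Z\cap B(q_k,3H_k)$.

Since $W$ is finite, the process stops at some index $n$. Put $q=q_n$ and $\rho=H_n$. Then
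$$|q-q_k|\le2H_k\quad(k\le n),\qquad E(\gamma;q,\rho)>\delta^2\rho^2 .\tag{4.1}$$
In particular $|x-q|,|y-q|\ge r/4$, which gives (b).

Let $j=\lceil\log_2(m+1)\rceil$. If $n\ge j$, then $B(q_j,3H_j)$ misses $Z$, so $\operatorname{dist}(q,Z)\ge H_j$. Otherwise $\rho\ge H_j$. This gives (c).

Put $R(z)=|z-q|+\rho$. Let $S$ be the set reachable from $x$ in $W$ by steps with $|z-z'|<\varepsilon\max(R(z),R(z'))$. Then (a) holds, and it remains to show $y\notin S$. Suppose that a chain $Q$ with such steps joins $x$ to $y$.

**Step 2: restriction to one scale.** Put $C_2=2C_1/\sigma$. Call a vertex $z$ of $Q$ a *contact* if
$$|z-q|\ge4\Lambda\rho\quad\text{and}\quad\operatorname{dist}(z,\gamma)\le C_2\delta^2|z-q| .$$
Assign to each contact a nearest vertex $z^*$ of $\gamma$. For small $\delta$ we have $|z^*-q|\ge|z-q|/2$.

Both $x$ and $y$ are contacts. So $Q$ has a subchain $Q'$ between consecutive contacts $z_1,z_2$ such that $z_1^*$ precedes $q$ on $\gamma$ and $z_2^*$ follows $q$. We claim that
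$$R_*:=\max_{Q'}R\le C_3\min_{Q'}R .\tag{4.2}$$

The values of $R$ at adjacent vertices differ by a factor of at most 2, so it suffices to consider interior vertices of $Q'$. Let $R_1\le2r$ be their largest value of $R$. Let $k\ge0$ be least with $3H_k<R_1$. Then $H_k\ge\sigma R_1/(300\Lambda)$.

Suppose some interior vertex has $R<\sigma H_k/2$. Then $\rho<H_k$, so $k<n$. By (4.1), this vertex lies in $B(q_{k+1},\sigma H_k)$, whereas a vertex with $R=R_1$ lies outside $B(q_{k+1},H_k)$. Follow $Q'$ from the former towards the latter until it first leaves that ball. The steps have length at most $4\varepsilon H_k\le\varepsilon_1H_k$.

By $(*)$, some interior vertex $z$ has $|z-q|\ge\sigma H_k/2\ge4\Lambda\rho$ and $\operatorname{dist}(z,\gamma)\le C_1\delta^2H_k$. It is a contact, which is impossible. So all interior vertices have $R\ge\sigma H_k/2$, and (4.2) follows.

**Step 3: comparison of energies.** Tighten $Q'$, and add the steps $z_1^*z_1$ and $z_2z_2^*$. For small $\varepsilon$, Lemma 4.2 shows that the resulting chain $Q''$ has energy at most $C_4\delta^4R_*^2$. Let $\gamma_0$ be the part of $\gamma$ from $z_1^*$ to $z_2^*$. By minimality of $\gamma$, it obeys the same energy bound.

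Since $|z_i^*-q|\ge2\Lambda\rho$, Lemma 3.3 shows that all vertices of $\gamma$ in $B(q,\rho)$ are interior to $\gamma_0$. Thus (4.1) gives $\rho\le\sqrt{C_4}\,\delta R_*$.

Put $\ell=R_*/(9C_3)$. By (4.2), for small $\delta$ every vertex of $Q''$ is at distance at least $R_*/(2C_3)-\rho\ge3\ell$ from $q$. On the other hand, $\gamma_0$ passes through $q$ and has mesh at most $\ell$. It therefore has a subchain of diameter at least $\ell$ within distance $2\ell$ of $q$. Lemma 4.3 now gives
$$\ell\le8AC_4\delta^4R_*^2/\ell ,$$
which is false for small $\delta$. ∎

### 4.3 Construction of the Tree

*End of the proof of Theorem 4.1.* Let $V\subset K$ be finite. Split it by Lemma 4.6, split the parts again, and continue until only singletons remain. The *ancestors* of a piece are the cuts that led to it.

**Step 1: the pieces shrink.** Consider nested pieces with diameters in $[t,2t]$. Let $(x,y)$ be the diametral pair used to cut one of them, and let $(x',y')$ be a later such pair. Then $x',y'$ lie on the same side of that cut. By (a) and (b),
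$$\max(|x-x'|,|y-y'|)\ge\varepsilon t/4 .$$
A volume count in $\mathbb R^{2N}$ bounds the number of these pieces by a constant $n_0$.

**Step 2: the centers stay apart.** For a constant $s\in(0,1)$, we arrange that the cut $(q,\rho)$ of a piece $W$ of diameter $r$ satisfies
$$|q-\tilde q|+\rho+\tilde\rho\ge sr\quad\text{for every ancestor }(\tilde q,\tilde\rho).\tag{4.3}$$

Assume this for all earlier cuts. The inequality is automatic unless $\tilde\rho<sr$ and $\operatorname{dist}(\tilde q,W)\le r$. Let $Z$ consist of the centers of these remaining ancestors.

For any two of them, the left side of (4.3) is at most $5r$. So all but the oldest were cuts of pieces with diameter in $[r,5r/s]$. By Step 1,
$$|Z|\le1+n_0\big(1+\log_2(5/s)\big).$$
This bound grows only logarithmically as $s\to0$. We can therefore fix $s$ so small that $(|Z|+2)^{-C_0}\ge s$. Property (c) then gives (4.3).

**Step 3: the edges.** For each cut, insert one shortest edge between its two parts. This produces a spanning tree of $V$, in which every piece spans a subtree.

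Let $a,b\in V$ and $\ell=|a-b|>0$. Let $(q,\rho)$ be the cut separating them, and let $a_0b_0$ be its edge, with $a_0$ on the side of $a$. By (a),
$$|z-q|+\rho\le\ell/\varepsilon\qquad\text{for }z=a,b,a_0,b_0 .$$

If $a\ne a_0$, these two points are separated by a later cut $(q',\rho')$ of a piece with some diameter $r'$. That piece contains the tree path from $a$ to $a_0$. By (a), $|a-q'|+\rho'\le|a-a_0|/\varepsilon\le2\ell/\varepsilon^2$. So (4.3) gives $sr'\le3\ell/\varepsilon^2$.

The same holds for $b$ and $b_0$. The path from $a$ to $b$ thus has diameter at most $(1+6/(s\varepsilon^2))\ell$, and $K$ is tree-like.

**Step 4: connected sets.** If $K$ is connected, any $a,b\in K$ are joined by chains of arbitrarily small mesh. After tightening, their meshes still tend to zero by Lemma 4.2, and their diameters are at most $\Lambda|a-b|$. A Hausdorff limit is a continuum containing $a,b$ with this diameter bound.

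Suppose $K$ contains a simple closed curve. Split it into two arcs with common endpoints $a,a'$. Each arc contains taut chains from $a$ to $a'$ of arbitrarily small energy. By Lemma 4.4 and compactness, the arcs meet away from $a,a'$, which is absurd. So $K$ is a quasiconformal tree. ∎

**Remark 4.7 (the dimension bound is sharp).** By Assouad's embedding theorem [3], for each $\beta\in(0,1)$ some $\mathbb R^N$ contains an arc and a loop with $|X(t)-X(s)|\asymp|t-s|^\beta$. For the loop, $|t-s|$ is distance on the circle. Both have dimension $1/\beta$.

For $\beta=1/2$ the arc is tree-like but not exact. The real and imaginary parts $f,g$ of $\sum_{j=1}^J2^{-j/2}e^{2\pi i2^jt}$ are Lipschitz on it, uniformly in $J$, and $\int_0^1f\,dg=\pi J$. Uniform partitions have bounded energy, so (3.2) fails.

For $\beta<1/2$ the loop is exact. Let a taut chain have parameter steps $\Delta_k$ with sum $T$. Then
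$$T(\max_k\Delta_k)^{2\beta-1}\le\sum_k\Delta_k^{2\beta}\le CT^{2\beta}.$$
So its longest step is comparable to its diameter. Removing that step leaves two taut chains, and changes the total of $\mathcal D$ by at most $C$ times the energy of the step. Induction gives (3.4), and hence exactness. This is the phenomenon behind the Lyons–Victoir extension theorem [11]. The loop is not tree-like: otherwise a fine cycle around the parameter circle would be homotopic to a closed walk in a tree.

### 4.4 Rotations of the Plane

**Theorem 4.8.** *Let $\mu$ be a probability measure on $\mathbb R^2$ with compact support $K$, and let $c(x,y)=|x-y|^2$. The following are equivalent:*

*(a) some rotation other than the identity is optimal for $\mu$;*

*(b) $K$ is exact;*

*(c) $K$ is tree-like.*

*Proof.* We use the following property: for some $\kappa>0$,
$$\text{every circle of any radius }r\text{ has a point at distance at least }\kappa r\text{ from }K.\tag{4.4}$$
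It implies that, for some integer $n$, one of the $n^2$ equal subsquares of any square misses $K$. Iterating gives $\dim_AK\le\log(n^2-1)/\log n<2$. Clearly (b) implies (a). By Theorem 4.1, it suffices to show that (c) implies (4.4), and that (a) implies both (4.4) and (b).

Assume (c). If (4.4) fails for a small $\kappa$, there is a cycle in $K$ of mesh at most $3\kappa r$ that follows a circle once. Replace each step by its polygonal tree path. If $\kappa<1/(10\tau)$, this preserves the winding number about the center. But a closed walk in a tree has winding number zero. So (4.4) holds.

Assume (a), with rotation angle $\theta$. We may suppose $K$ has at least two points. Let $J$ be rotation by $\pi/2$. Condition (2.2) reads
$$\sin\theta\sum_kJx_k\cdot(x_{k+1}-x_k)\le\tfrac12\cos\theta\,E(\gamma).$$
Two-step cycles give $\cos\theta\ge0$, so $\sin\theta\ne0$. Reversing the cycle changes the sign of the sum. Hence Lemma 2.3 applies to $v(x)=Jx$.

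Whitney's extension theorem [14, Chapter VI, Theorem 4] states that a pair $(\varphi,v)$ as in the conclusion of that lemma extends to a function $\Phi$ on $\mathbb R^2$ with Lipschitz gradient and $\nabla\Phi=v$ on $K$. The field $Jx-\nabla\Phi$ is Lipschitz, vanishes on $K$, and has curl 2. Integration by parts gives
$$\int h\le C\int\operatorname{dist}(\cdot,K)\,d|Dh|\tag{4.5}$$
for compactly supported $h\ge0$ of bounded variation. Indicators of discs yield (4.4).

Let $w$ be the winding number function of a polygonal cycle $\gamma$ with vertices in $K$. On each edge, the distance to $K$ is at most the edge length. So (4.5) with $h=|w|$ gives $\int|w|\le CE(\gamma)$. For any Lipschitz field $v$ on $\mathbb R^2$, Green's formula and mollification give
$$\Big|\oint_\gamma v\cdot dx\Big|\le2\operatorname{Lip}(v)\int|w| .$$
The sum in (3.1) differs from this line integral by at most $\operatorname{Lip}(v)E(\gamma)$. Thus $K$ is exact. ∎

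## 5 Barycenters and Line Drawings

### 5.1 Barycentric Interpolation on Exact Supports

**Theorem 5.1.** *Let $\mu$ have exact support $K\subset M$. There are $C,\kappa>0$ such that the following holds for all small $\varepsilon$, all $n$, all $\varepsilon$-deformations $F_1,\dots,F_n$, and all weights $\lambda_i\ge0$ with sum 1. Put $\mu_i=(F_i)_\#\mu$.*

*(a) The only optimal plan between $\mu_i$ and $\mu_j$ is $(F_i,F_j)_\#\mu$.*

*(b) For $x\in K$, the function $z\mapsto\sum_i\lambda_ic(z,F_ix)$ has a unique minimizer $\bar F(x)$, and $\bar F$ is a $C\varepsilon$-deformation.*

*(c) The measure $\bar\mu=\bar F_\#\mu$ is the unique barycenter. More precisely, with $c_0=\min(1,|z-y|^2)$, every probability measure $\nu$ satisfies*
$$\sum_i\lambda_i\mathcal T_c(\nu,\mu_i)\ge\sum_i\lambda_i\mathcal T_c(\bar\mu,\mu_i)+\kappa\,\mathcal T_{c_0}(\nu,\bar\mu).$$

*Proof.* We begin with (b). The function is $O(\varepsilon^2)$ at $z=x$. By the lower bound on $c$, minimizers $z=x+w$ exist and satisfy $|w|\le C\varepsilon$. They solve $\sum_i\lambda_i\xi(z,F_ix)=0$. By (2.1),
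$$w=\Big(\sum_i\lambda_i\mathsf B_i\Big)^{-1}\sum_i\lambda_i\mathsf B_i(F_ix-x),\qquad\mathsf B_i=\mathsf B(x+w,F_ix).$$
For any minimizers at $x$ and $x'$, this gives $|w-w'|\le C\varepsilon(|x-x'|+|w-w'|)$. That proves (b).

Now let $G,F$ be $C\varepsilon$-deformations, and put $K'=G(K)$ and $F'=F\circ G^{-1}$. By (3.2), the set $K'$ satisfies (3.1) with a uniform constant. Lemma 2.3 gives a function $\varphi$ on $K'$, vanishing at a base point, with
$$|\varphi(z)-\varphi(y)-\xi_{F'}(y)\cdot(z-y)|\le C\varepsilon|z-y|^2 .\tag{5.1}$$

Fix a compact neighborhood $\Omega$ of $K$. For $z\in\Omega$, choose measurably a nearest point $\hat z\in K'$, and put
$$\varphi(z)=\varphi(\hat z)+\xi_{F'}(\hat z)\cdot(z-\hat z).$$
For $y\in K'$ we have $|z-\hat z|\le|z-y|$ and $|\hat z-y|\le2|z-y|$, so (5.1) persists. Set $\varphi=0$ outside $\Omega$. For small $\varepsilon$,
$$c(z,F'y)+\varphi(z)\ge c(y,F'y)+\varphi(y)+\kappa c_0(z,y)\qquad(z\in M,\ y\in K').\tag{5.2}$$
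For $z\in\Omega$ this follows from Lemma 2.1. For $z\notin\Omega$, the term $c(z,F'y)$ is bounded below by a positive constant, while $c(y,F'y)+|\varphi(y)|=O(\varepsilon)$.

Since $F'$ is injective, we may integrate (5.2) against any plan between $G_\#\mu$ and $F_\#\mu$. The terms with $\varphi$ cancel, which proves (a) for the pair $G,F$.

For (c), take $G=\bar F$ and $F=F_i$, with potentials $\varphi_i$. The fields $\xi_{F_i'}$ have weighted sum zero. So we may subtract $\sum_j\lambda_j\varphi_j$ from each $\varphi_i$ on $K'$ and keep (5.1). The extension is linear, so $\sum_i\lambda_i\varphi_i=0$ on $M$. Integrate (5.2) against plans between $\nu$ and $\mu_i$, and sum with weights $\lambda_i$. ∎

In Euclidean space, (a) says that $W_2(F_\#\mu,G_\#\mu)=\|F-G\|_{L^2(\mu)}$ for all small deformations, just as on the real line.

Part (c) also covers blurred data. Let $c=d^2$, and move each $\mu_i$ by at most $h$ in $W_2$. The square root of the barycenter functional changes by at most $h$, and its minimum was $O(\varepsilon)$. Any barycenter $\nu$ of the perturbed data therefore satisfies $\mathcal T_{c_0}(\nu,\bar\mu)\le C(\varepsilon h+h^2)$.

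### 5.2 Line Drawings with Lifting to SE(2)

Use coordinates $(x,y,\theta)$ on SE(2), embedded in $\mathbb R^4$ by $(x,y,\cos\theta,\sin\theta)$. Let $d$ be the distance of the left-invariant metric
$$w_1^2(\cos\theta\,dx+\sin\theta\,dy)^2+w_2^2(-\sin\theta\,dx+\cos\theta\,dy)^2+w_3^2\,d\theta^2,\qquad w_i>0 .$$

A *drawing* is a finite family of regular $C^2$ plane curves, called *strokes*. Each is parametrized by an interval (*open*) or a circle (*closed*). Crossings are allowed, but no two distinct parameter values, on the same or different strokes, may give both the same position and the same direction.

Let $\Gamma\subset\mathbb R^2$ be the union of the strokes. Let $\hat\Gamma\subset\mathrm{SE}(2)$ be the union of their lifts $t\mapsto(X(t),\arg X'(t))$.

**Corollary 5.2.** *Consider measures with support $\Gamma$ and cost $|x-y|^2$, and measures with support $\hat\Gamma$ and cost $d^2$ or $\rho_b^2$.*

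*(a) If $\Gamma$ contains a simple closed curve, no rotation other than the identity is optimal on $\Gamma$.*

*(b) If all strokes are open, $\hat\Gamma$ is exact. Theorem 5.1 then applies to all left and right translations near the identity, and to all independent $C^2$-small perturbations of the strokes.*

*(c) If some stroke is closed, right translation by $(t,0,0)$ is not optimal on $\hat\Gamma$ for small $t\ne0$.*

*In particular, all small right translations are optimal on $\hat\Gamma$ if and only if no stroke is closed.*

*Proof.* (a) An optimal rotation is also optimal on the closed curve, by (2.2). By Theorem 4.8 and its proof, that curve is exact and has dimension below two. This contradicts Theorem 4.1.

(b) The lifts are disjoint embedded $C^1$ arcs, so $\dim_A\hat\Gamma=1$. Given a finite subset, join consecutive points along each arc, and connect these paths into a tree arbitrarily. This shows that $\hat\Gamma$ is tree-like. A $C^2$-small change of a stroke is a $C^1$-small change of its lift, and hence a small deformation.

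(c) For this translation $F$, the field $\xi_F$ defines a left-invariant one-form, equal to
$$2tw_1^2(\cos\theta\,dx+\sin\theta\,dy)+O(t^2).$$
If $F$ is optimal, apply (3.3) to increasingly fine cycles along the closed lift, in both directions. The integral of the form must then vanish. But it equals $2tw_1^2\cdot\text{length}+O(t^2)$. ∎

For example, the sign # admits no nontrivial optimal rotation in the plane. After lifting, optimal transport recovers every small motion of its four strokes, without splitting mass. Replacing $d$ by $\rho_b$ leaves the optimal plan unchanged.

### 5.3 The Role of Anisotropy

Exactness does not depend on the metric, but the admissible size of the deformations does.

**Proposition 5.3.** *Let $w_2=\zeta w_1$ with $\zeta\ge1$. Suppose that rotation by $\theta\in(0,\pi)$ about an interior point of a straight stroke is optimal on its lift for $d^2$. Then*
$$\theta\cot\theta\ge\frac{\zeta^2-1}{\zeta^2+1},\qquad\text{and hence}\qquad\theta\le\sqrt{6/(\zeta^2+1)} .$$

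*Proof.* Put $n(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Choose coordinates in which the center is 0 and the stroke and its image have directions $n(-\theta/2)$ and $n(\theta/2)$.

For a fixed angle path $\vartheta$ on $[0,1]$, the least action producing a spatial displacement $z$ is
$$w_3^2\int\dot\vartheta^2+z^\top\Sigma^{-1}z,\qquad\Sigma=\int_0^1\big(w_1^{-2}nn^\top+w_2^{-2}(Jn)(Jn)^\top\big).$$
As $z\to0$, minimizing angle paths from $-\theta/2$ to $\theta/2$ converge uniformly to the linear path. So the squared distance is $w_3^2\theta^2+z^\top\Sigma_0^{-1}z+o(|z|^2)$. Here $\Sigma_0$ is a positive multiple of $\operatorname{diag}(1+b,1-b)$, with
$$b=\frac{\zeta^2-1}{\zeta^2+1}\cdot\frac{\sin\theta}\theta .$$

Apply (2.2) to the lifts of $\pm t\,n(-\theta/2)$, and let $t\to0$. This gives
$$\frac{\sin^2(\theta/2)}{1-b}\le\frac{\cos^2(\theta/2)}{1+b},$$
that is, $\cos\theta\ge b$. Finally, $\theta\cot\theta\le1-\theta^2/3$. ∎

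## 6 Conclusion

We have determined when quadratic optimal transport recovers all small deformations of a compactly supported measure.

1. In general, the criterion is a uniform $p$-variation bound on taut chains, with $p<2$ (Theorem 3.1).
2. Below dimension two, and for all planar sets, this means that the support is tree-like. In the plane, one rotation suffices as a test (Theorems 4.1 and 4.8).
3. Lifting to SE(2) makes drawings with open strokes exact by removing the loops created by crossings. Anisotropy is not needed for this, and strong anisotropy narrows the range of optimal rotations (Corollary 5.2 and Proposition 5.3).

These results concern unregularized transport and idealized lifts. Entropic regularization, signed orientation scores, and costs $d^p$ with $p\ne2$ are left for future work.
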